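# Sharp orders of linear convergence for constant-coefficient inertial splitting algorithms on strongly monotone inclusions with bounded asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertia can speed up splitting algorithms that have constant coefficients and use one forward and one backward evaluation per iteration. The problem is $0\in(A+B)x$ in a real Hilbert space. Here $A$ is maximal monotone, and $B$ is $\mu$-strongly monotone, $L$-Lipschitz continuous and has asymmetry at most $M$ (for smooth $B$, a bound on the skew part of the Jacobian), with $0<\mu\le M\le L$ and $4\mu\le L$. We give a reflected algorithm with two inertial terms, one positive and one negative, that converges globally with factor $1-c\mu/\sqrt{LM}$. No deterministic algorithm that sees only values of $B$ has a better order. With one inertial term, or any fixed number of nonnegative ones, the best worst-case order is exactly $\max\{\mu/L,\ \mu^{3/2}/(M\sqrt L)\}$. For $M=\sqrt{\mu L}$, the negative term thus lowers the iteration count from order $L/\mu$ to order $(L/\mu)^{3/4}$. If the output of the resolvent is taken as the next iterate, no fixed number of inertial terms improves the worst-case order $\mu/L$. Our algorithm does not use $\mu$, and it converges weakly when $\mu=0$ and a solution exists.

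*MSC:* 47H05, 47J25, 65K15, 90C60

*Keywords:* Inertial method; Linear convergence; Lower bound; Monotone inclusion; Reflected–forward–backward algorithm

## 1. Introduction

Consider, in a real Hilbert space $\mathcal H$, the problem

$$\text{find } x^*\in\mathcal H \text{ with } 0\in Ax^*+Bx^*, \tag{1.1}$$

where $A$ is maximal monotone and $B$ is monotone and $L$-Lipschitz continuous. The forward–backward algorithm [2] may diverge under these assumptions. Tseng [3] restored convergence with a second evaluation of $B$, and the reflected algorithms of [4–6] need only one.

Izuchukwu, Reich and Shehu [1] added two inertial terms to the reflected–forward–backward (RFB) algorithm of [5,6]:

$$\begin{cases} w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\ x_{n+1}=(I+\tau A)^{-1}\big(w_n-\tau B(2x_n-x_{n-1})\big).\end{cases}\tag{1.2}$$

They proved weak convergence for certain small $\theta\ge0\ge\delta$, and asked for rates, linear convergence and wider parameter ranges. Their motivation came from Polyak [7] and from Poon and Liang [8]: a second inertial term may accelerate an iteration when the first one fails to. We ask whether this can be proved for a whole class of nonlinear inclusions.

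At the two familiar extremes, a second term cannot improve the order. If $B$ is only known to be $\mu$-strongly monotone, the order $\mu/L$ is optimal [10] and needs no inertia. In strongly convex minimization, one inertial term already gives the optimal order $\sqrt{\mu/L}$ [9]. We show that the second term is needed between these extremes.

To move between them, we use the *asymmetry* $M$ of $B$ (Definition 2.1). For smooth $B$, it bounds $\frac12\|B'(x)-B'(x)^*\|$. Gradients have $M=0$, and $M=L$ is always admissible. Let $\mathcal P(\mu,M,L)$ be the class of problems (1.1) in which $B$ is $\mu$-strongly monotone, is $L$-Lipschitz continuous and has asymmetry at most $M$.

**The algorithms under comparison.** Write $\nabla x_n=x_n-x_{n-1}$. An *$m$-step scheme* is given by real constants $\tau>0$ and $\theta_j,\beta_j,\sigma_j$ $(1\le j\le m)$, with $\sigma_1>-1$. It starts from $x_{-m}=\dots=x_0\in\operatorname{dom}A$ and iterates

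$$\begin{cases}
w_n=x_n+\sum_j\theta_j\nabla x_{n+1-j},\\
y_n=x_n+\sum_j\beta_j\nabla x_{n+1-j},\\
z_{n+1}=x_{n+1}+\sum_j\sigma_j\nabla x_{n+2-j},\\
w_n-x_{n+1}\in\tau\,(Az_{n+1}+By_n).
\end{cases}\tag{1.3}$$

We call the $\theta_j$ the *inertial parameters*. Since $z_{n+1}$ is $(1+\sigma_1)x_{n+1}$ plus a known vector, an iteration costs one value of $B$ and one resolvent of $A$. Algorithm (1.2) is the case $m=2$, $\beta=(1,0)$, $\sigma=0$.

A scheme *has rate* $t\in(0,1)$ on a class if
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le1-t$$
for every problem in the class and every $x_0\in\operatorname{dom}A$. The coefficients may depend on the class.

**Theorem 1.1.** *Let*
$$0<\mu\le M\le L,\qquad 4\mu\le L, \tag{1.4}$$
*and put*
$$t_0=\frac\mu L,\qquad t_1=\max\Big\{\frac\mu L,\ \frac{\mu^{3/2}}{M\sqrt L}\Big\},\qquad t_2=\frac{\mu}{\sqrt{LM}} .$$
*Up to positive factors depending only on $m$, the supremum of the rates on $\mathcal P(\mu,M,L)$ is*

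1. *$t_0$ for $m$-step schemes with $\sigma=0$, for each $m\ge1$;*
2. *$t_1$ for one-step schemes, and also for $m$-step schemes with all $\theta_j\ge0$, for each $m\ge1$;*
3. *$t_2$ for $m$-step schemes, for each $m\ge2$.*

*In (3) the factors are absolute. The order $t_2$ is attained by a two-step scheme with $\theta_1>0>\theta_2$ whose coefficients depend only on $L$ and $M$.*

The gain from the negative term is
$$t_2/t_1=\min\{\sqrt{L/M},\sqrt{M/\mu}\},$$
which reaches $(L/\mu)^{1/4}$. Further inertial terms, varying coefficients and inner loops cannot improve the order $t_2$ (Theorem 4.2). Moreover, two-step schemes with $t/t_1\to\infty$ must have $(\theta_1,\theta_2)\to(2,-1)$ (Theorem 4.1). The signs proposed in [1] are therefore the right ones. To benefit from them, however, the parameters must be large and the argument of $A$ must be extrapolated as well.

**Relation to earlier work.** For linear equations, multi-step methods and their limits are classically studied through characteristic polynomials [11,12]. Azizian et al. [10] applied this theory to games and obtained acceleration for spectra in thin ellipses, where one momentum term is optimal. Their nonlinear guarantees are local, as is the multi-step speed-up in [13]. Convergence of a two-step inertial proximal point algorithm is studied in [14].

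Global acceleration is available when a gradient part of $B$ and the remainder can be evaluated separately [16–18]. That is a stronger form of access, to which our lower bounds do not apply. We assume no such decomposition.

The closest global upper bound that we know is due to Wang and Li [15]. For saddle operators they obtain the factor $\sqrt{LM}/\mu$, multiplied by a cubed logarithm, with several nested loops. Our scheme has one loop and allows any $B$ of bounded asymmetry and any maximal monotone $A$. Recent work on reflected algorithms concerns the sharp step size [19] and $O(1/n)$ residuals through anchoring [20]. Our main contribution is the exact comparison of inertial schemes in Theorem 1.1.

## 2. Preliminaries

For $\mu\ge0$, we call $B$ *$\mu$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. We write $J^A_\lambda=(I+\lambda A)^{-1}$.

We use the following standard facts [22]. The operator $A+B$ in (1.1) is maximal monotone, so its graph is sequentially closed in the weak × strong topology. It has exactly one zero if $\mu>0$. Opial's lemma states that a sequence converges weakly to a point of a nonempty set $Z$ if its distance to each point of $Z$ converges and all its weak cluster points lie in $Z$.

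**Definition 2.1.** Put $\mathcal I(x,y)=\int_0^1\langle B(x+s(y-x)),y-x\rangle\,ds$. The operator $B$ has *asymmetry at most $M$* if
$$|\mathcal I(x,y)+\mathcal I(y,z)+\mathcal I(z,x)|\le M\|x-y\|\,\|y-z\|\qquad\forall x,y,z\in\mathcal H .$$

Let $h=y-x$ and $k=z-y$. By Green's formula, the sum on the left is the integral of $\langle B'h,k\rangle-\langle B'k,h\rangle$ over a parameter triangle of area $\frac12$. Hence a $C^1$ operator with $\|B'-B'^*\|\le2M$ has asymmetry at most $M$. The same formula, with derivatives taken almost everywhere in the plane of the triangle, shows that every $L$-Lipschitz operator has asymmetry at most $L$. Adding a gradient does not change the asymmetry.

Although $B$ need not have a potential, it has a substitute for the Bregman distance:
$$D(x,y):=\mathcal I(y,x)-\langle By,x-y\rangle=\int_0^1\langle B(y+s(x-y))-By,\,x-y\rangle\,ds .$$

**Lemma 2.1.** *Let $B$ be $\mu$-strongly monotone $(\mu\ge0)$ and $L$-Lipschitz continuous, with asymmetry at most $M$. For all $x,y,z\in\mathcal H$,*

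$$\tfrac\mu2\|x-y\|^2\le D(x,y)\le\tfrac L2\|x-y\|^2,\qquad D(x,y)+D(y,x)=\langle Bx-By,x-y\rangle, \tag{2.1}$$

$$|D(x,z)-D(y,z)-D(x,y)-\langle By-Bz,x-y\rangle|\le M\|x-y\|\|y-z\|, \tag{2.2}$$

$$D(x,z)\le2D(y,z)+L\|x-y\|^2+2M\|x-y\|\|y-z\|. \tag{2.3}$$

**Proof.** The two expressions for $D$ and the identity $\mathcal I(x,y)=-\mathcal I(y,x)$ give (2.1). The expression inside the absolute value in (2.2) equals $\mathcal I(x,y)+\mathcal I(y,z)+\mathcal I(z,x)$. For (2.3), apply (2.2) to $x$ and to $2y-x$, add, and use (2.1). □

The next lemma involves no operator.

**Lemma 2.2.** *Let $0<\varepsilon\le\frac14$, and let $\{u_n\},\{v_n\}\subset\mathcal H$ satisfy $v_{n+1}-v_n=\varepsilon(u_{n+1}-v_{n+1})$. Define*
$$e_n=u_n-v_n,\qquad d_n=u_{n+1}-u_n,\qquad y_n=v_n+\varepsilon e_n,\qquad s_n=v_n+\varepsilon^2e_n,$$
$$Q_n=\|u_n\|^2+\|v_n\|^2,\qquad N_n=\Big(2\|e_{n+1}\|^2+\frac{\|d_n\|^2}{2\varepsilon}\Big)^{1/2}.$$
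*Then*

$$s_{n+1}-y_n=\varepsilon d_n,\qquad s_{n+1}-s_n=\varepsilon(u_{n+1}-y_n), \tag{2.4}$$

$$\|s_{n+1}-y_n\|\le\tfrac34\varepsilon N_n,\qquad \|s_n-y_n\|\le\varepsilon N_n,\qquad\|y_{n+1}-y_n\|\le\varepsilon N_n, \tag{2.5}$$

$$\max\{\|y_n\|^2,\|s_n\|^2\}\le Q_n\le4\|y_n\|^2+4N_n^2,\qquad\|s_n-y_n\|^2\le2\varepsilon^2Q_n, \tag{2.6}$$

$$2\langle\nabla u_{n+1}+\nabla v_{n+1},u_{n+1}\rangle\ge Q_{n+1}-Q_n+\varepsilon N_n^2+\tfrac12\|d_n\|^2. \tag{2.7}$$

**Proof.** The recursion gives $e_n=(1+\varepsilon)e_{n+1}-d_n$, which yields the first identity in (2.4). The second follows from
$$y_n-s_n=\varepsilon(1-\varepsilon)e_n=\varepsilon(u_n-y_n).$$
We also have $y_{n+1}-y_n=\varepsilon d_n+\varepsilon(1-\varepsilon)e_{n+1}$.

Since $N_n^2\ge2\|e_{n+1}\|^2+2\|d_n\|^2$, we get
$$\|e_{n+1}\|+\|d_n\|\le N_n,\qquad \|d_n\|\le\tfrac34N_n,\qquad \|e_n\|\le(1+\varepsilon)N_n .$$
These imply (2.5).

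For (2.6), observe that $y_n$ and $s_n$ lie on the segment $[v_n,u_n]$, that $Q_n\le4\|y_n\|^2+2\|e_n\|^2$, and that $\|e_n\|^2\le2Q_n$. Finally, the left side of (2.7) equals
$$Q_{n+1}-Q_n+\|d_n\|^2+(2\varepsilon+\varepsilon^2)\|e_{n+1}\|^2.\qquad\square$$

## 3. Proposed algorithm and its convergence

The following hypotheses allow $\mu=0$.

**Assumption 3.1.**

(a) $A$ is maximal monotone.

(b) $B$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, with asymmetry at most $M$, where $0\le\mu\le M\le L$ and $M>0$.

(c) Problem (1.1) has a solution.

The condition $M\ge\mu$ can always be met by increasing $M$.

**Algorithm 1.** *Two-step inertial reflected splitting algorithm*

Set
$$\varepsilon=\min\Big\{\frac14,\ 2\sqrt{\frac ML}\Big\},\qquad\gamma=\frac{\varepsilon}{16M},\qquad\lambda=\frac{1+\varepsilon}{1+2\varepsilon}\,\gamma. \tag{3.1}$$
Choose $x_0=p_0=z_0\in\operatorname{dom}A$ and compute, for $n\ge0$,
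$$\begin{cases}
y_n=(1-\varepsilon)(2p_n-x_n)+\varepsilon(2z_n-p_n),\\[3pt]
z_{n+1}=J^A_\lambda\Big(\dfrac{(1+\varepsilon)z_n+\varepsilon p_n}{1+2\varepsilon}-\lambda By_n\Big),\\[8pt]
p_{n+1}=\dfrac{p_n+\varepsilon z_{n+1}}{1+\varepsilon},\qquad x_{n+1}=\dfrac{x_n+\varepsilon p_{n+1}}{1+\varepsilon}.
\end{cases}$$

With $b_n:=By_n$, the updates of $z$ and $p$ give
$$\nabla z_{n+1}+\nabla p_{n+1}=-\gamma(a_{n+1}+b_n)\qquad\text{for some }a_{n+1}\in Az_{n+1}. \tag{3.2}$$

**Remark 3.1.** Algorithm 1 is a two-step scheme. Extend the sequences $x,p,z$ by $x_0$ to negative indices. Then $p_n=x_n+\nabla x_n/\varepsilon$ and $z_n=p_n+\nabla p_n/\varepsilon$. Substituting these into $y_n$ and (3.2), and writing $k=(1+\varepsilon)(1+2\varepsilon)$, we obtain (1.3) with
$$\theta_1=\frac{2+3\varepsilon}{k},\qquad\theta_2=-\frac1k,\qquad\tau=\frac{\gamma\varepsilon^2}{k},$$
$$\beta=\Big(1+\frac4\varepsilon,\,-\frac2\varepsilon\Big),\qquad\sigma=\Big(\frac2\varepsilon+\frac1{\varepsilon^2},\,-\frac1{\varepsilon^2}\Big).$$

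Long resolvent steps combined with an averaged forward point come from accelerated gradient methods [9,26]. The reflections $2z_n-p_n$ and $2p_n-x_n$ cancel the delay caused by averaging, as in double exponential smoothing [27]. The averages of past operator values used below were suggested by the multipliers of Zames and Falb [21].

We now prepare the analysis. Fix a solution $x^*$, and replace $A$ by $A(\cdot+x^*)+Bx^*$ and $B$ by $B(\cdot+x^*)-Bx^*$. This only translates the iterates, so we may assume
$$x^*=0,\qquad B0=0,\qquad0\in A0. \tag{3.3}$$

The sequences $u_n:=2z_n-p_n$ and $v_n:=2p_n-x_n$ satisfy the hypothesis of Lemma 2.2, and the point $y_n$ of that lemma is the one in Algorithm 1. We use the notation of the lemma from now on.

Choose $a_0\in Ax_0$ and put $c_0=a_0+Bx_0$. Define
$$\bar a_0=a_0,\quad\bar b_0=-a_0,\qquad\bar a_{n+1}=\frac{\bar a_n+\varepsilon a_{n+1}}{1+\varepsilon},\qquad\bar b_{n+1}=\frac{\bar b_n+\varepsilon b_n}{1+\varepsilon}.$$
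The averaging steps of the algorithm give
$$(1+\varepsilon)(\nabla p_{n+1}+\nabla x_{n+1})=\nabla p_n+\nabla x_n+\varepsilon(\nabla z_{n+1}+\nabla p_{n+1}).$$
By (3.2) and induction, $\nabla p_n+\nabla x_n=-\gamma(\bar a_n+\bar b_n)$ for all $n\ge0$. Since $u_n+v_n=2(z_n+p_n)-(p_n+x_n)$, it follows that
$$\nabla u_{n+1}+\nabla v_{n+1}=-\gamma\big[(2a_{n+1}-\bar a_{n+1})+(2b_n-\bar b_{n+1})\big]. \tag{3.4}$$

The next two lemmas treat the two terms on the right. In proofs we often omit the index $n$ and write a superscript $+$ for the index $n+1$.

**Lemma 3.1.** *There are numbers $V_n\ge0$, with $V_0=\langle a_0,x_0\rangle$, such that*
$$\varepsilon\langle2a_{n+1}-\bar a_{n+1},u_{n+1}\rangle\ge(2+\varepsilon)V_{n+1}-2V_n .$$

**Proof.** Put $U_0=\langle a_0,z_0\rangle$ and $U^+=(U+\varepsilon\langle a^+,z^+\rangle)/(1+\varepsilon)$. The triple $(p_n,\bar a_n,U_n)$ is a convex combination of the triples $(z_j,a_j,\langle a_j,z_j\rangle)$, $0\le j\le n$, with some weights $\pi_j$. By (3.3) and the monotonicity of $A$, we have $U_n\ge0$ and
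$$C_n:=U_n-\langle\bar a_n,p_n\rangle=\tfrac12\sum_{i,j}\pi_i\pi_j\langle a_i-a_j,z_i-z_j\rangle\ge0 .$$
Expanding the recursions gives
$$\varepsilon\langle a^+-\bar a^+,z^+-p^+\rangle=C^+-\frac{C}{1+\varepsilon}.$$
Therefore
$$\begin{aligned}\varepsilon\langle2a^+-\bar a^+,2z^+-p^+\rangle&=2\varepsilon\langle a^+,z^+\rangle-\varepsilon\langle\bar a^+,p^+\rangle+2\varepsilon\langle a^+-\bar a^+,z^+-p^+\rangle\\&=(2+\varepsilon)(U^++C^+)-2U-\frac{2C}{1+\varepsilon}.\end{aligned}$$
The numbers $V_n=U_n+C_n$ have the required properties. □

For the forward term, define functions on $\mathcal H$ by
$$\Phi_0=D(\cdot,x_0),\qquad\Phi_{n+1}=\frac{\Phi_n+\varepsilon D(\cdot,y_n)}{1+\varepsilon},$$
$$R_0=\|\cdot-x_0\|+\frac{\|c_0\|}M,\qquad R_{n+1}=\frac{R_n+\varepsilon\|\cdot-y_n\|}{1+\varepsilon}.$$
All of them are nonnegative, and each $R_n$ is $1$-Lipschitz. For all $x,y\in\mathcal H$,
$$|\Phi_n(x)-\Phi_n(y)-D(x,y)-\langle By-\bar b_n,x-y\rangle|\le M\|x-y\|\,R_n(y). \tag{3.5}$$
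For $n=0$, this follows from (2.2) and $Bx_0-\bar b_0=c_0$. The induction step averages (3.5) with (2.2) at $z=y_n$.

Put $r_n:=R_{n+1}(y_n)=R_n(y_n)/(1+\varepsilon)$. By (2.5),
$$(1+\varepsilon)r_{n+1}=R_{n+1}(y_{n+1})\le r_n+\varepsilon N_n .$$
Convexity of the square then gives
$$(1+\varepsilon)(r_{n+1}^2-r_n^2)\le\varepsilon(N_n^2-r_n^2). \tag{3.6}$$

**Lemma 3.2.** *Let $\Psi_n=\langle\bar b_n,s_n\rangle+2\Phi_n(s_n)+(1+\varepsilon)\Phi_n(0)$. Then*
$$\begin{aligned}\varepsilon\langle2b_n-\bar b_{n+1},u_{n+1}\rangle\ge{}&\Psi_{n+1}-\Psi_n+\varepsilon\Big(D(y_n,0)+\frac{\Phi_n(s_n)}{1+\varepsilon}+\Phi_n(0)\Big)\\&-L\varepsilon^2\|d_n\|^2-4M\varepsilon r_nN_n .\end{aligned}$$

**Proof.** Put $h=b-\bar b^+$, so that $\bar b^+-\bar b=\varepsilon h$. By (2.4), $\varepsilon u^+=\varepsilon y+s^+-s$. Also,
$$\langle b,s^+-s\rangle=\langle\bar b^+,s^+\rangle-\langle\bar b,s\rangle+\langle h,s^+-s-\varepsilon s\rangle .$$
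Hence
$$\varepsilon\langle b+h,u^+\rangle=\varepsilon\langle b,y\rangle+\langle\bar b^+,s^+\rangle-\langle\bar b,s\rangle+\big\langle h,\,2(s^+-y)-(2+\varepsilon)(s-y)\big\rangle. \tag{3.7}$$

By (2.1) and the definition of $\Phi^+$,
$$\varepsilon\langle b,y\rangle=\varepsilon D(y,0)+(1+\varepsilon)\Phi^+(0)-\Phi(0). \tag{3.8}$$
Two applications of (3.5), with index $n+1$, give
$$\langle h,s^+-y\rangle\ge\Phi^+(s^+)-\Phi^+(y)-D(s^+,y)-Mr\|s^+-y\|,$$
$$\langle h,s-y\rangle\le\Phi^+(s)-\Phi^+(y)-D(s,y)+Mr\|s-y\|.$$
Here
$$\Phi^+(s)-D(s,y)\le\frac{\Phi(s)}{1+\varepsilon},\qquad2D(s^+,y)\le L\varepsilon^2\|d\|^2,\qquad\Phi^+(y)\ge0.$$
Using (2.5), we find that the last term of (3.7) is at least
$$2\Phi^+(s^+)-\frac{2+\varepsilon}{1+\varepsilon}\Phi(s)-L\varepsilon^2\|d\|^2-4M\varepsilon rN .$$
Inserting this bound and (3.8) into (3.7) proves the lemma. □

The error $4M\varepsilon r_nN_n$ caused by the asymmetry does not involve the distance to the solution. This is why the step size can be chosen independently of $\mu$.

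**Lemma 3.3.** *Define*
$$W_n=\Psi_n+(2+\varepsilon)V_n,\qquad G_n=D(y_n,0)+\frac{\Phi_n(s_n)}{1+\varepsilon}+\Phi_n(0)+V_n,$$
$$E_n=Q_n+\frac{1+\varepsilon}2r_n^2+\frac{W_n}{8M},\qquad\Delta_n=N_n^2+r_n^2+\frac{G_n}{2M}.$$
*Then*
$$E_{n+1}\le E_n-\frac\varepsilon4\Delta_n, \tag{3.9}$$
$$\frac78Q_n\le E_n\le\frac94Q_n+r_n^2+\frac{9G_n}{32M}. \tag{3.10}$$
*Moreover, $W_n\to0$.*

**Proof.** We have $2\gamma/\varepsilon=1/(8M)$. Combining (2.7), (3.4) and Lemmas 3.1 and 3.2, we get
$$Q^+-Q+\varepsilon N^2+\frac12\|d\|^2+\frac{W^+-W+\varepsilon G}{8M}\le\frac{L\varepsilon^2}{8M}\|d\|^2+\frac\varepsilon2rN .$$
Since $L\varepsilon^2\le4M$, the right side is at most $\frac12\|d\|^2+\frac\varepsilon4(r^2+N^2)$. Adding half of (3.6) gives (3.9).

Next apply (3.5) with $0$ in place of $x$ and $s_n$ in place of $y$. Together with (2.1), it gives
$$\langle\bar b,s\rangle=\Phi(0)-\Phi(s)+D(s,0)+\omega,\qquad|\omega|\le M\|s\|\big((1+\varepsilon)r+\|s-y\|\big). \tag{3.11}$$
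Thus $W=D(s,0)+\Phi(s)+(2+\varepsilon)(\Phi(0)+V)+\omega$. By (2.3),
$$\omega\le W\le\tfrac94G+L\|s-y\|^2+2M\|s-y\|\|y\|+\omega. \tag{3.12}$$
From (2.6) and (3.1) we obtain
$$\frac{|\omega|}{8M}\le\frac{\sqrt Q}{8}\Big(\frac54r+\frac{\sqrt{2Q}}4\Big)\le\frac{Q+r^2}8$$
and
$$\frac{L\|s-y\|^2+2M\|s-y\|\|y\|}{8M}\le\frac98Q. \tag{3.13}$$
These estimates prove (3.10).

By (3.9) and (3.10), $\{Q_n\}$ is bounded and $\sum_n\Delta_n<\infty$. In particular, $N_n$, $r_n$ and $G_n$ tend to zero. Then (2.5), (3.11) and (3.12) show that $W_n\to0$. □

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 1.*

*(a) The sequence $\{x_n\}$ converges weakly to a solution of (1.1).*

*(b) If $\mu>0$, then for every $c_0\in(A+B)x_0$ and every $n\ge0$,*
$$\|x_n-x^*\|\le\frac{10\|c_0\|}{\mu}\Big(1-\frac{\mu}{1440\sqrt{LM}}\Big)^n .$$

**Proof.** The definitions of $u_n$ and $v_n$ give
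$$(2+\varepsilon)p_{n+1}=2p_n+\varepsilon u_{n+1},\qquad z_n=\tfrac12(u_n+p_n),\qquad x_n=2p_n-v_n. \tag{3.14}$$

(a) By Lemma 3.3 and its proof, $E_n$ converges, $Q_n$ is bounded, and $e_n,d_n,r_n,W_n$ tend to zero. Hence $E_n-2\|u_n\|^2\to0$. In the original coordinates, this says that $\|u_n-x^*\|$ converges for every solution $x^*$.

By (3.14),
$$(2+\varepsilon)(u_{n+1}-p_{n+1})=2(u_n-p_n)+2d_n,$$
so $u_n-p_n\to0$. Each of $x_n,y_n,z_n,p_n$ therefore differs from $u_n$ by a sequence tending to zero in norm. Now (3.2) and the Lipschitz continuity of $B$ yield $a_{n+1}+Bz_{n+1}\to0$. All weak cluster points of $\{u_n\}$ thus solve (1.1), and Opial's lemma proves (a).

(b) By (2.1), $G_n\ge\frac\mu2\|y_n\|^2$, so (2.6) gives $Q_n\le8G_n/\mu+4N_n^2$. By (3.10),
$$E_n\le\Big(\frac{36M}\mu+9\Big)\Delta_n\le\frac{45M}\mu\Delta_n .$$
It follows from (3.9) that $E_n\le\rho^{2n}E_0$, where $\rho=1-\varepsilon\mu/(360M)$.

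At $n=0$ we have $\|x_0\|\le\|c_0\|/\mu$, $(1+\varepsilon)r_0=\|c_0\|/M$, and
$$W_0=(1+\varepsilon)\big(\langle a_0,x_0\rangle+D(0,x_0)\big)\le\tfrac54\langle c_0,x_0\rangle .$$
Hence $E_0\le3\|c_0\|^2/\mu^2$. By (3.10), $\|u_n\|$ and $\|v_n\|$ are at most $K\rho^n$, where $K=2\|c_0\|/\mu$.

Since $4(1-\rho)\le\varepsilon\rho$, induction in (3.14) gives $\|p_n\|\le2K\rho^n$. Thus $\|x_n\|\le5K\rho^n$. The estimate follows because $\varepsilon\ge\frac14\sqrt{M/L}$. □

**Remark 3.2.** From any $\xi\in\mathcal H$, one step $x_0=J^A_{1/L}(\xi-B\xi/L)$ gives an admissible starting point. We may then take $c_0=L(\xi-x_0)+Bx_0-B\xi$, whose norm is at most $6L\|\xi-x^*\|$. Hence
$$O\Big(\frac{\sqrt{LM}}\mu\log\frac{2L}{\mu\eta}\Big)$$
forward and backward evaluations reduce the initial distance by a factor $\eta\in(0,1)$.

We next show that the two smaller orders in Theorem 1.1 are attained.

**Proposition 3.1.** *Assume (1.4). The following hold on $\mathcal P(\mu,M,L)$.*

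*(a) The RFB algorithm, namely (1.2) with $\theta=\delta=0$ and $\tau=1/(4L)$, has rate $\mu/(8L)$.*

*(b) If $M^2\le\mu L$, some one-step scheme with $\theta_1>0$ has rate $\mu^{3/2}/(1440M\sqrt L)$.*

**Proof.** We assume (3.3) and write $b_n=By_n$. In both parts $y_n=2x_n-x_{n-1}$.

(a) We adapt the energy of [4]. Write $\nabla x_{n+1}=-\tau(a_{n+1}+b_n)$ with $a_{n+1}\in Ax_{n+1}$. For $n\ge1$,
$$\nabla y_{n+1}=-\tau(2a_{n+1}-a_n+2b_n-b_{n-1}).$$
Take the inner product with $2y_{n+1}$ and use
$$\langle2a_{n+1}-a_n,y_{n+1}\rangle\ge2\langle a_{n+1},x_{n+1}\rangle-\langle a_n,x_n\rangle,$$
$$\langle2b_n-b_{n-1},y_{n+1}\rangle=\langle b_{n+1},y_{n+1}\rangle-\langle\nabla b_{n+1},y_{n+1}\rangle+\langle\nabla b_n,y_n\rangle+\langle\nabla b_n,\nabla y_{n+1}\rangle .$$
The first of these is the monotonicity inequality $\langle\nabla a_{n+1},\nabla x_{n+1}\rangle\ge0$. Put
$$H_n=\|y_n\|^2-2\tau\langle\nabla b_n,y_n\rangle+\tfrac12\|\nabla y_n\|^2+2\tau\langle a_n,x_n\rangle .$$
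Since $2\tau\|\nabla b_n\|\le\frac12\|\nabla y_n\|$, we obtain $H_n\ge\frac34\|y_n\|^2$ and
$$H_n-H_{n+1}\ge\frac\mu{2L}\|y_{n+1}\|^2+\frac14\|\nabla y_{n+1}\|^2+2\tau\langle a_{n+1},x_{n+1}\rangle\ge\frac\mu{3L}H_{n+1}.$$
Thus $\|y_n\|=O\big((1-\mu/(8L))^n\big)$. The same bound holds for $x_n=\frac12(x_{n-1}+y_n)$.

(b) Put $M_1=M^2/\mu\in[M,L]$, and define $\varepsilon,\gamma$ by (3.1) with $M_1$ in place of $M$. Take
$$\theta_1=\frac1{1+2\varepsilon},\qquad\beta_1=1,\qquad\sigma_1=\frac1\varepsilon,\qquad\tau=\frac{\gamma\varepsilon}{1+2\varepsilon}.$$
Lemma 2.2 applies to $u_n=z_n$ and $v_n=x_n$. The scheme reads $\nabla u^++\nabla v^+=-\gamma(a^++b)$, where $a^+\in Au^+$ and hence $\langle a^+,u^+\rangle\ge0$.

By (2.4), (2.5) and (2.2) with $z=0$,
$$\varepsilon\langle b,u^+\rangle\ge\varepsilon\langle b,y\rangle+D(s^+,0)-D(s,0)-\tfrac12L\varepsilon^2\|d\|^2-2\varepsilon M\|y\|N .$$
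We also have
$$\langle b,y\rangle\ge D(y,0)+\tfrac\mu2\|y\|^2,\qquad2M\|y\|N\le\tfrac\mu2\|y\|^2+2M_1N^2 .$$
Set $E=Q+D(s,0)/(8M_1)$ and $\Delta=N^2+D(y,0)/(2M_1)$. Then (2.7) gives $E^+\le E-\frac\varepsilon4\Delta$.

Using (2.3), then (3.13) with $M_1$ in place of $M$, and then (2.6), we get
$$E\le\frac{17}8Q+\frac{D(y,0)}{4M_1}\le\frac{45M_1}\mu\Delta .$$
Since $\|x_n\|^2\le E_n$, the scheme has rate $\varepsilon\mu/(360M_1)\ge\mu/(1440\sqrt{LM_1})$. □

## 4. Lower bounds and the necessity of negative inertia

The first theorem describes what every fast scheme must look like.

**Theorem 4.1.** *For each $m\ge1$ and $\eta\in(0,1)$ there is a constant $C=C(m,\eta)$ with the following property. Assume (1.4), and let an $m$-step scheme have rate $t$ on $\mathcal P(\mu,M,L)$.*

*(a) If $t>Ct_1$, then*
$$\Big|\sum_j\theta_j-1\Big|\le\eta\qquad\text{and}\qquad\Big|\sum_jj\theta_j\Big|\le\eta. \tag{4.1}$$

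*(b) If $\sigma=0$, then $t\le Ct_0$.*

**Proof.** Put $K=t/t_0$, so that $\mu/L\le1/K$. All implied constants depend only on $m$ and $\eta$. We may assume that $K$ exceeds any prescribed constant of this kind.

*Step 1: the characteristic polynomial.* Identify $\mathbb R^2$ with $\mathbb C$, and take $A=0$ and $Bx=\lambda x$. This problem is in the class whenever $\lambda$ belongs to
$$\Lambda=\{\lambda\in\mathbb C:\ \operatorname{Re}\lambda\ge\mu,\ |\operatorname{Im}\lambda|\le M,\ |\lambda|\le L\}.$$
Define
$$F_\lambda(q)=(1-q)\Big(1-\sum_j\theta_jq^j\Big)+\tau\lambda q\Big(1+(1-q)\sum_j\beta_jq^{j-1}\Big).$$
For $x_0=1$, the recursion gives
$$(1-q)\sum_{n\ge0}x_nq^n=1-\frac{\tau\lambda q}{F_\lambda(q)}. \tag{4.2}$$
The left side is analytic for $|q|<1/(1-t)$, and $F_\lambda(0)=1$. Hence $F_\lambda(q)=\prod_{j=1}^{m+1}(1-\rho_jq)$ with $|\rho_j|\le1-t$. Since $F_\lambda(1)=\tau\lambda$,
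$$P_\lambda(\zeta):=(1+\zeta)^{m+1}F_\lambda\Big(\frac{1-\zeta}{1+\zeta}\Big)=\tau\lambda\prod_{j=1}^{m+1}(1+k_j\zeta),\qquad k_j=\frac{1+\rho_j}{1-\rho_j}.$$
Here $\operatorname{Re}k_j>0$ and $|k_j|\le2/t$. In particular, $P_\lambda$ has no purely imaginary zero when $\lambda\in\Lambda$. For real $\lambda\in[\mu,L]$, its coefficients are positive and have sum $P_\lambda(1)=2^{m+1}$.

*Step 2: the size of the coefficients.* The polynomial $P_\lambda$ is affine in $\lambda$. Write
$$P_\lambda=P_\mu+(\lambda-\mu)\Gamma,\qquad P_\mu=\sum_i\alpha_i\zeta^i,\qquad\Gamma=\sum_i\chi_i\zeta^i .$$
All these coefficients are real, with $\alpha_0=\tau\mu$ and $\chi_0=\tau$. Comparing $\lambda=\mu$ with $\lambda=L$, and using $|k_j|\le2/t$, we get
$$\chi_i=O(1/L),\qquad\alpha_1=O(\alpha_0/t),\qquad\alpha_2=O(\alpha_0/t^2). \tag{4.3}$$
Consequently $\alpha_0=O(\mu/L)=O(1/K)$ and $\alpha_1=O(1/K)$.

Expanding $P_\mu-\mu\Gamma$ at $\zeta=0$ gives
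$$\alpha_1-\mu\chi_1=2\Big(1-\sum_j\theta_j\Big),\qquad\alpha_2-\mu\chi_2=2m\Big(1-\sum_j\theta_j\Big)+4\sum_jj\theta_j .$$
Therefore
$$\sum_j\theta_j=1+O(1/K),\qquad\sum_jj\theta_j=\tfrac14\alpha_2+O(1/K).$$
If $\alpha_2<\eta$, then (4.1) holds for large $K$.

*Step 3: proof of (a).* It remains to show that $\alpha_2\ge\eta$ implies $t=O(t_1)$. Put $h=\sqrt{2\alpha_0/\alpha_2}$. Then $h^2=O(\tau\mu)=O(1/K)$, and (4.3) gives $t=O(h)$. Separating even and odd powers, we find
$$X:=-\frac{P_\mu(ih)}{\alpha_0}=1+O(1/K)+i\,O(h/t),$$
$$Y:=\frac{\Gamma(ih)}\tau=1+O(1/K)+i\,O\big(h/(\tau L)\big),$$
where each $O$-term is real. The product of the two imaginary parts is
$$O\Big(\frac{h^2}{t\tau L}\Big)=O\Big(\frac{\mu}{tL}\Big)=O(1/K).$$
For large $K$ we thus have $\operatorname{Re}(X\overline Y)>0$, $|Y|\ge\frac12$ and $|X|=O(h/t)$.

Let $\lambda=\mu+\mu X/Y$. Then $P_\lambda(ih)=0$, so $\lambda\notin\Lambda$ by Step 1. On the other hand, $\operatorname{Re}\lambda>\mu$, and $h=O(\sqrt{\mu/L})$ gives
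$$|\lambda-\mu|=O(\mu h/t)=O\big(\sqrt{\mu L}/K\big).$$
Since $4\mu\le L$, we have $|\lambda|\le L$ for large $K$. The only remaining possibility is $|\operatorname{Im}\lambda|>M$. Hence $K=O(\sqrt{\mu L}/M)$, and so $t=O(t_1)$.

*Step 4: proof of (b).* Let $\sigma=0$. Take $Bx=\mu x$ and $Ax=ax$ with $\operatorname{Re}a\ge0$. The right side of (4.2) becomes
$$1-\frac{\tau(\mu+a)q}{F_\mu(q)+\tau a}.$$
Thus $F_\mu+\tau a$ has no zero in the open unit disc. As $a$ is arbitrary, $\operatorname{Re}F_\mu>0$ there.

Harnack's inequality gives $F_\mu(q)\ge(1-q)/(1+q)$ for $0<q<1$. For $0<\zeta<1$, it follows that
$$\zeta\le P_\mu(\zeta)\le\alpha_0+\alpha_1\zeta+2^{m+1}\zeta^2 .$$
At $\zeta=2^{-m-2}$ this yields $\alpha_0+\alpha_1\ge2^{-m-3}$. By Step 2, $K=O(1)$. □

For $m=2$, (4.1) implies $|\theta_1-2|\le3\eta$ and $|\theta_2+1|\le2\eta$.

The last bound applies to arbitrary deterministic algorithms. Its proof adds an upper triangular term to Nesterov's tridiagonal example [9] and uses the resisting oracle of Nemirovski and Yudin [23]. See [10] for the related spectral approach.

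**Theorem 4.2.** *Assume (1.4), and let $\mathcal H=\ell_2$ and $A=0$.*

*(a) No scheme (1.3), of any length, has a rate larger than $16t_2$ on $\mathcal P(\mu,M,L)$.*

*(b) Let a deterministic algorithm evaluate $B$ at $n$ adaptively chosen points and return $\hat x$. There is an affine $B$ in the class, with zero $x^*\ne0$, for which*
$$\|\hat x-x^*\|\ge e^{-64(n+1)t_2}\|x^*\|.$$

**Proof.** Let $(Sx)_j=x_{j+1}$ for $j\ge0$, put $\nu=4\sqrt{M/L}\le4$, and define
$$T=\mu I+\frac L8(2I-S-S^*)-\frac M2(I-S)\big((1+\nu)I-S\big)^{-1}.$$
This Toeplitz operator is a compression of multiplication, on the unit circle $|\zeta|=1$, by
$$\psi=\mu+\frac L8|d|^2-\frac M2\varphi,\qquad d=1-\zeta,\qquad\varphi=\frac d{d+\nu}.$$
Since $\operatorname{Re}d=\frac12|d|^2$, we have $|\varphi-\frac12|\le\frac12$ and
$$0\le\operatorname{Re}\varphi\le\frac{(1+\nu/2)|d|^2}{\nu^2}\le\frac{3L}{16M}|d|^2 .$$
Thus $\mu\le\operatorname{Re}\psi\le\mu+L/2$, $|\operatorname{Im}\psi|\le M/4$ and $|\psi|\le L$. It follows that $T$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, with asymmetry at most $M$.

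Let $s\in(0,1)$ be the unique solution of
$$\frac L8\,\frac{s^2}{1-s}+\frac M2\,\frac s{s+\nu}=\mu .$$
The first term shows that $s<\frac34$ and $s\le\sqrt{8\mu/L}$. If $M\le4\mu$, this gives $s\le16t_2$. If $M>4\mu$, the second term gives $s\le4\mu\nu/M=16t_2$.

Put $\xi=((1-s)^j)_{j\ge0}$ and $B_0x=T(x-\xi)$. By the choice of $s$, $(T\xi)_j=0$ for $j\ge1$. Let $\mathcal V_k$ be the span of the first $k$ coordinate vectors. Then
$$B_0(\mathcal V_k)\subset\mathcal V_{k+1},\qquad\operatorname{dist}(\xi,\mathcal V_k)=(1-s)^k\|\xi\| .$$

(a) A scheme applied to $B_0$ from $x_0=0$ has $x_n\in\mathcal V_n$. Its rate is therefore at most $s$.

(b) We choose an orthonormal sequence $f_0,f_1,\dots$ while the algorithm runs. We answer according to $B=UB_0U^*$, where $U$ maps the coordinate vector of index $j$ to $f_j$.

Start with any unit vector $f_0$. At the $k$th query, choose $f_{2k-1}$ and $f_{2k}$ so that the query point lies in $\operatorname{span}\{f_0,\dots,f_{2k-1}\}$. The answer depends only on $f_0,\dots,f_{2k}$, so later choices do not affect it. Finally, choose $f_{2n+1}$ so that $\hat x\in\operatorname{span}\{f_0,\dots,f_{2n+1}\}$, and complete the sequence to an orthonormal basis.

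Then $x^*=U\xi$ and $\|\hat x-x^*\|\ge(1-s)^{2n+2}\|x^*\|$. The claim follows from $1-s\ge e^{-2s}$, which holds for $0<s<\frac34$. □

**Proof of Theorem 1.1.** Part (1) follows from Proposition 3.1(a) and Theorem 4.1(b).

For (2), Proposition 3.1 attains the order $t_1$ with a one-step scheme having $\theta_1\ge0$. Conversely, if $m=1$ or all $\theta_j\ge0$, then $\sum_jj\theta_j\ge\sum_j\theta_j$. This excludes (4.1) with $\eta=\frac13$, so $t\le Ct_1$.

Part (3) follows from Remark 3.1, Theorem 3.1(b) and Theorem 4.2(a). □

## 5. Examples

**Example 1** (*Image recovery with an unmatched back-projector*). In tomography, the adjoint of the measurement operator $P$ is often replaced by a cheaper operator $K$, and a shift $\nu>0$ is added to restore convergence [24]. With data $e$ and a proper, convex, lower semicontinuous regularizer $g$, the reconstruction solves
$$0\in\partial g(x)+K(Px-e)+\nu x .$$
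The forward operator has asymmetry at most $\|K-P^*\|\|P\|$. Suppose that the shift makes it $\mu$-strongly monotone with $\mu>0$. Separating its symmetric and skew parts would require the adjoints of $P$ and $K$. Algorithm 1 attains the order $\mu/\sqrt{LM}$ using one product with $P$, one with $K$ and one proximal step per iteration.

**Example 2** (*Weakly coupled saddle problems*). Let $F(x_1,x_2)$ be a $C^2$ function that is $\mu$-strongly convex in $x_1$ and $\mu$-strongly concave in $x_2$. Assume that its gradient is $L$-Lipschitz and that $\|\nabla^2_{12}F\|\le M$, where $0<\mu\le M\le L$. Then $B=(\nabla_1F,-\nabla_2F)$ has asymmetry at most $M$, and convex constraints can be placed in $A$.

For equal moduli, Remark 3.2 gives the leading factor $\sqrt{LM}/\mu$ of [15] without the cubed logarithm and without inner loops. We do not claim optimality within this subclass, because the operator in Theorem 4.2 is not constructed as a saddle operator. The oracle complexity of saddle problems is studied in [25].

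## 6. Conclusion and future research

On $\mathcal P(\mu,M,L)$, under (1.4), we have found the best orders of linear convergence of constant-coefficient schemes of fixed length. Two inertial terms reach the order of the best deterministic algorithm. When $\mu\ll M\ll L$, both a negative inertial parameter and an extrapolated argument of $A$ are necessary for this.

The results concern worst-case orders. The numerical constants have not been optimized, and we report no computations. Theorem 4.1 does not cover coefficients that vary with $n$, and it remains to determine how much a single varying inertial term can achieve. Other open questions are the sharp dependence on $m$ in parts (1) and (2) of Theorem 1.1, and the last-iterate rate of Algorithm 1 when $\mu=0$.
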